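\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\def\mb{\mathbf}
\def\mc{\mathcal}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\co}{co}

\begin{document}
\title{\Large\bf Exact Continuous-Time Allocation of Resources with Drifting Logarithmic Quantizers: Asymptotic over Sparse Networks, Fixed-Time over Connected Networks with Strongly Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies continuous-time dynamics that divide a fixed amount of resources among $n$ agents, who exchange logarithmically quantized gradients over a switching network. With a static quantizer, such dynamics preserve the total but can stop short of the optimum. We let the quantization thresholds drift with a common clock, without refining the quantizer or adding states. For differentiable convex costs with a nonempty bounded optimal set, we give a necessary and sufficient condition on the switching and the drift for exact convergence. For strongly convex costs, a slow drift, and a network that stays connected with weights bounded below, the exact optimum is reached within a time independent of the initial state and the demand. With a suitable drift speed this time is $O(n^2)$, the best possible order for these dynamics even with ideal links. When the gains are high enough for the dwell time, one connected topology in the switching sequence is necessary and sufficient for finite-time convergence on all instances. In that regime, if the gradients are also Lipschitz, joint connectivity alone gives a geometric rate. A variant extends the fixed-time result to nondifferentiable costs, box constraints, and weight-balanced digraphs. Solutions may slide along thresholds, and no bit-rate bound is claimed.
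\end{abstract}

\section{Introduction}\label{sec_intro}
Many tasks in control and learning require a network of agents to minimize a sum of private costs under a shared constraint. In resource allocation, and in economic dispatch in particular, the constraint fixes the sum of the agents' states. A method is \textit{anytime feasible} if this sum is correct along the whole trajectory. Laplacian-gradient methods \cite{xiao,cherukuri} have this property. Over uniformly connected networks, the protocol of \cite{doan} multiplies the residual by at most $1-\mu/(4Ln^2)$ per connectivity window, for $\mu$-strongly convex costs with $L$-Lipschitz gradients. Over connected networks, non-Lipschitz couplings give finite-time \cite{chenren} and fixed-time \cite{chenli} convergence. Barrier methods also keep local constraints satisfied, but converge to a neighborhood of the optimum \cite{wu}. All these works use unquantized information.

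Doostmohammadian \textit{et al.} \cite{source} combine a coupling of fixed-time type with logarithmic quantization and sparse switching networks. Their main result, \cite[Theorem~2]{source}, asserts asymptotic convergence to the exact optimum. It does not hold as stated, because the dynamics stop once all gradients lie in one quantization cell. For static networks this obstruction is identified in \cite{heavyball}, which proves a residual bound of order $\rho^2$ for quantization level $\rho$. The single-bit method of \cite{lowbit} also guarantees only a neighborhood. Exactness can be recovered at a geometric rate with adaptive quantizers that keep memory and shrink their cells \cite{magnusson,michelusi}. To our knowledge, no earlier allocation dynamics reach the exact optimum in finite time from quantized values of the individual gradients.

\textbf{Contributions:} We keep the coupling and the channel of \cite{source}, and rescale the transmitted signal by a known function of time. This makes the thresholds drift. We prove the following.

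(i) For differentiable convex costs with a nonempty bounded optimal set, we characterize the switching signals and drifts that give exact convergence from every initial time (Theorem~\ref{thm_iff}). One drift cycle per dwell time yields the conclusion claimed in \cite{source}, under weaker assumptions on the costs and the network.

(ii) Our main result (Theorem~\ref{thm_fixed}) gives \textit{exact fixed-time} convergence for every quantization level. It needs strongly convex costs, a slow drift, and a connected, possibly switching, network with bounded effective resistance. The resulting worst-case order $n^2$ is tight, and removing the quantizer does not improve it (Proposition~\ref{prop_lower}).

(iii) For strongly convex costs and gains that are high enough for the dwell time, all instances are solved in finite time if and only if some topology is connected. With Lipschitz gradients, each window of joint connectivity multiplies the residual by at most $1-2\mu/(Ln^2)$ (Theorem~\ref{thm_sparse}).

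(iv) A node-based variant extends (ii) to nondifferentiable strongly convex costs and weight-balanced digraphs. With a large enough exact penalty, it keeps box constraints satisfied at all times (Theorem~\ref{thm_nonsmooth} and Corollary~\ref{cor_box}).

A known time-varying offset is a form of dither. Dither is classical in nonlinear control \cite{zames}, and random dither is common in quantized consensus \cite{aysal,kar}. There it removes quantization error on average. Here a slowly moving threshold carries gradients along with it, and the allocation is optimal when the threshold reaches the Lagrange multiplier.

\textbf{Paper organization:} Section~\ref{sec_prob} sets up the problem. The dynamics are defined in Section~\ref{sec_solution} and analyzed in Section~\ref{sec_conv}. Section~\ref{sec_ex} contains examples and lower bounds, and Section~\ref{sec_conclusion} lists open questions.

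\section{Problem Formulation}\label{sec_prob}
\subsection{Problem Statement}
There are $n\ge2$ agents. Agent $i$ holds $x_i\in\mathbb R$ and knows a convex cost $f_i:\mathbb R\to\mathbb R$. The problem is
\begin{equation}\label{eq_dra}
\min_{\mb x}\ F(\mb x)=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^n x_i=K .
\end{equation}
Let $\mc S_K$ be the feasible set, $F^*$ the optimal value, and $\overline F=F-F^*$ the residual. We call $\psi_i=f_i'(x_i)$ the \textit{price} of agent $i$, and write $[u]^+=\max\{u,0\}$. Convergence is \textit{fixed-time} if the optimum is reached, and kept, by a time that depends neither on the initial state nor on $K$. Table~\ref{tab_lit} places our results among the earlier ones.

\begin{table}[t]
\centering
\caption{Guarantees under different link models.}\label{tab_lit}
\footnotesize
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Quantizer & Connectivity & Convergence\\ \hline
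\cite{doan} & none & joint & geometric\\ \hline
\cite{chenren,chenli} & none & all-time & finite/fixed-time\\ \hline
\cite{magnusson,michelusi} & adaptive & all-time & geometric\\ \hline
\cite{heavyball} & static log. & all-time & $O(\rho^2)$ residual\\ \hline
Theorem~\ref{thm_fixed} & drifting log. & all-time & fixed-time\\ \hline
Theorem~\ref{thm_sparse} & drifting log. & joint & geometric\\ \hline
\end{tabular}
\end{table}

\subsection{Preliminary Definitions and Lemmas}
\begin{ass}\label{ass_net}
The link weights $W_{ij}(t)=W_{ji}(t)\ge0$ are measurable and locally bounded. The graph $\mc G(t)$ consists of the links with positive weight.
\end{ass}

\begin{defn}
The network has \textit{dwell time} $\omega>0$ if $W$ is constant on each $[t_k,t_{k+1})$, for a sequence with $t_0=0$ and $\omega\le t_{k+1}-t_k<\infty$.
\end{defn}

\begin{defn}
A number $R>0$ is a \textit{resistance bound} if
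\begin{equation}\label{eq_R}
\sum_{i<j}W_{ij}(t)(b_i-b_j)^2\ge (b_k-b_l)^2/R
\end{equation}
for all $t$, all $\mb b\in\mathbb R^n$, and all $k,l$ in the same component of $\mc G(t)$.
\end{defn}

If all positive weights are at least $w$, the Cauchy--Schwarz inequality along a path shows that $R=(n-1)/w$ is a resistance bound.

\begin{ass}\label{ass_conv}
The costs are convex and differentiable, and the optimal set of \eqref{eq_dra} is nonempty and bounded.
\end{ass}

In this case $\nabla F$ is continuous and the sublevel sets of $F$ in $\mc S_K$ are compact \cite{rockafellar}. The quantitative results use the following condition.

\begin{ass}\label{ass_strong}
For some $\mu>0$, each $f_i(x)-\mu x^2/2$ is convex.
\end{ass}

Under Assumption~\ref{ass_strong}, with or without differentiability, the \textit{demand curve}
\[
d_i(p)=\argmin_{x}\,\{f_i(x)-px\}
\]
is nondecreasing and $(1/\mu)$-Lipschitz, and $x=d_i(p)$ exactly when $p\in\partial f_i(x)$. The optimum $\mb x^*$ is unique, and $x_i^*=d_i(\psi^*)$ for a multiplier $\psi^*$ \cite{rockafellar}. Define
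\[
M(\mb x)=\min\{m\ge0: d_i(-m)\le x_i\le d_i(m)\ \ \forall i\}.
\]
For differentiable costs, $M(\mb x)=\max_i|\psi_i|$.

\begin{lem}\label{lem_M}
Under Assumption~\ref{ass_strong}, if $\mb x\in\mc S_K$ and $M(\mb x)\le|\psi^*|$, then $\mb x=\mb x^*$.
\end{lem}
\begin{proof}
If $\psi^*\ge0$, then $x_i\le x_i^*$ for all $i$. Otherwise $x_i\ge x_i^*$ for all $i$. The two vectors have the same sum.
\end{proof}

\begin{lem}\label{lem_plus}
Let $e_1,\dots,e_n$ be absolutely continuous functions of time. For almost every $t$,
\[
\frac{d}{dt}\sum_i[e_i]^+=\sum_i b_i\dot e_i
\]
for every $\mb b$ with $b_i=1$ where $e_i(t)>0$ and $b_i=0$ where $e_i(t)<0$.
\end{lem}
\begin{proof}
Both $e_i$ and $[e_i]^+$ have derivative zero almost everywhere on the set $\{e_i=0\}$.
\end{proof}

\section{The Proposed Solution}\label{sec_solution}
Following \cite{source} and the fixed-time design of \cite{polyakov}, take
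\[
g(y)=\sgn(y)\bigl(\eta_1|y|^{v_1}+\eta_2|y|^{v_2}\bigr),
\]
with $\eta_1,\eta_2>0$ and $0<v_1<1<v_2$. Put
\[
\eta=\min\{\eta_1,\eta_2\},\qquad I=\frac1{\eta_1(1-v_1)}+\frac1{\eta_2(v_2-1)} .
\]
The function $g$ is odd and increasing. Splitting at $y=1$ gives
\begin{equation}\label{eq_g}
g(y)\ge\eta y\quad(y\ge0),\qquad\int_0^\infty\frac{dy}{g(y)}\le I .
\end{equation}
The logarithmic quantizer of level $\rho>0$ is
\[
q(z)=\sgn(z)\exp\bigl(\rho\,\mathrm{round}(\rho^{-1}\log|z|)\bigr),\quad q(0)=0 .
\]
The dynamics of \cite{source} are $\dot x_i=-\sum_jW_{ij}\,g(q(\psi_i)-q(\psi_j))$. To see that they can stall, take two agents with
\begin{equation}\label{eq_example}
f_i(x)=x^2/2,\qquad\mb x(0)=(1+a,\,1-a),
\end{equation}
where $0<a<1-e^{-\rho/2}$. Both prices are interior to the cell of $1$. The state therefore never moves, although $\mb x^*=(1,1)$.

Let $\theta(t)$ be a measurable \textit{phase} known to all agents, and set
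\[
q_\theta(z)=e^{-\rho\theta}q(e^{\rho\theta}z).
\]
We propose the dynamics
\begin{equation}\label{eq_dyn}
\dot x_i=-\sum_{j}W_{ij}(t)\,g\bigl(q_{\theta(t)}(\psi_i)-q_{\theta(t)}(\psi_j)\bigr).
\end{equation}
Only $\theta$ modulo $1$ matters. Thus the sender multiplies its price by a factor in $[1,e^\rho)$, the channel applies the same quantizer $q$, and the receiver divides by that factor. The choice $\theta\equiv0$ gives back \cite{source}.

The map $q_\theta$ is nondecreasing. It jumps at the \textit{thresholds} $\pm\tau$, where
\begin{equation}\label{eq_tau}
\tau(t)=\exp\bigl(\rho(k+\tfrac12-\theta(t))\bigr),\qquad k\in\mathbb Z .
\end{equation}
For fixed $k$ we call \eqref{eq_tau} a \textit{threshold curve}. At $\tau$ the output jumps from $e^{-\rho/2}\tau$ to $e^{\rho/2}\tau$, that is, by $\kappa\tau$ with $\kappa=2\sinh(\rho/2)\ge\rho$.

As in \cite{source,ceragioli}, we read \eqref{eq_dyn} as a differential inclusion. Let $Q_\theta(z)$ be the set of one-sided limits of $q_\theta$ at $z$. A \textit{solution} is a locally absolutely continuous $\mb x(t)$ such that, for almost every $t$,
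\begin{equation}\label{eq_sol}
\dot x_i=-\sum_j\varphi_{ij},\qquad\varphi_{ij}=W_{ij}\sum_r\lambda_r\,g(z_i^r-z_j^r),
\end{equation}
for finitely many $\lambda_r\ge0$ with sum $1$ and some $z_i^r\in Q_{\theta}(\psi_i)$. This class contains all Filippov and Krasovskii solutions. Our theorems hold for every solution, so uniqueness is not needed.

The flows satisfy $\varphi_{ij}=-\varphi_{ji}$. Hence, for every $\mb b\in\mathbb R^n$,
\begin{equation}\label{eq_parts}
\sum_ib_i\dot x_i=-\sum_{i<j}(b_i-b_j)\varphi_{ij}.
\end{equation}
If $\psi_i>\psi_j$, then $z_i^r\ge z_j^r$ for all $r$. Therefore, for any threshold $p$,
\begin{align}
\psi_i>\psi_j&\ \Longrightarrow\ \varphi_{ij}\ge0,\label{eq_down}\\
\psi_i>p>\psi_j&\ \Longrightarrow\ \varphi_{ij}\ge W_{ij}\,g(\rho|p|).\label{eq_cross}
\end{align}

\begin{lem}\label{lem_feas}
Under Assumptions~\ref{ass_net} and \ref{ass_conv}, solutions exist from every initial time and every state in $\mc S_K$. Each extends to all later times, stays in $\mc S_K$, and has nonincreasing cost.
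\end{lem}
\begin{proof}
The set of velocities in \eqref{eq_sol} is nonempty, compact, convex, locally bounded, measurable in $t$, and upper semicontinuous in $\mb x$. Such an inclusion has local solutions, and they continue while they stay bounded \cite[\S7]{filippov}. Taking $\mb b=\mb 1$ in \eqref{eq_parts} shows that the sum is constant. Taking $b_i=\psi_i$ and using \eqref{eq_down} gives $\dot F\le0$. So the solution stays in a compact sublevel set.
\end{proof}

From now on all solutions start in $\mc S_K$.

\section{Convergence Analysis}\label{sec_conv}
We first determine when the limit is optimal, and then bound the time needed to reach it. The next lemma needs no connectivity. Its use of the Bregman distance to a cluster point is borrowed from the analysis of projections applied in arbitrary order \cite{bauschke}.

\begin{lem}\label{lem_limit}
Under Assumptions~\ref{ass_net} and \ref{ass_conv}, all prices converge along every solution.
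\end{lem}
\begin{proof}
Let $\bar{\mb x}$ be a cluster point of the solution, let $\pi=\nabla F(\bar{\mb x})$, and put
\[
B(\mb x)=F(\mb x)-F(\bar{\mb x})-\pi^\top(\mb x-\bar{\mb x})\ge0 .
\]
Take any $\varepsilon>0$ smaller than a quarter of every nonzero $|\pi_i-\pi_j|$. A zero of $B$ is a minimizer of $B$, so $\nabla F=\pi$ there. By compactness there is $\delta>0$ such that, on the sublevel set containing the solution, $B<\delta$ implies $\|\nabla F-\pi\|_\infty\le\varepsilon$.

Let $H(t)=B(\mb x(t))+F(\mb x(t))-F(\bar{\mb x})$. Since the cost decreases to $F(\bar{\mb x})$, we have $H\ge B$ and $\liminf_{t\to\infty}H=0$. By \eqref{eq_parts},
\[
\dot H=-\sum_{i<j}\bigl(2(\psi_i-\psi_j)-(\pi_i-\pi_j)\bigr)\varphi_{ij}.
\]
Suppose $H<\delta$. A summand with $\pi_i=\pi_j$ is nonnegative by \eqref{eq_down}. If $\pi_i>\pi_j$, then $\psi_i-\psi_j\ge(\pi_i-\pi_j)/2>0$, so the summand is again nonnegative. The case $\pi_i<\pi_j$ is symmetric. Thus $\dot H\le0$ almost everywhere on $\{H<\delta\}$. It follows that $H<\delta$, and hence $|\psi_i-\pi_i|\le\varepsilon$, for all large $t$.
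\end{proof}

The functions $\sum_i[x_i-d_i(p)]^+$ used below are analogues of Kruzhkov's entropies for conservation laws \cite{kruzhkov}. We write $M(t)=M(\mb x(t))$.

\begin{lem}\label{lem_inv}
Let Assumptions~\ref{ass_net}--\ref{ass_strong} hold. For every $p\in\mathbb R$, the sets $\{x_i\le d_i(p)\ \forall i\}$ and $\{x_i\ge d_i(p)\ \forall i\}$ are forward invariant. In particular, $M(t)$ is nonincreasing.
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem_plus} to $e_i=x_i-d_i(p)$, with $b_i=1$ if $\psi_i>p$ and $b_i=0$ otherwise. By \eqref{eq_parts} and \eqref{eq_down}, $\sum_i[e_i]^+$ is nonincreasing. For the second set, replace $\mb x$ by $-\mb x$ and $f_i(x)$ by $f_i(-x)$. This reflection maps solutions to solutions, because $g$ and $q_\theta$ are odd.
\end{proof}

For an arc $J\subset\mathbb R/\mathbb Z$ of positive length, let $\mc G_J$ be the graph of the links with
\[
\int_{\{t\ge0:\ \theta(t)\in J\}}W_{ij}(t)\,dt=\infty .
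\]
This refines the graph of persistent interactions used in consensus theory \cite{hendrickx}.

\begin{theorem}\label{thm_iff}
Under Assumption~\ref{ass_net}, the following are equivalent.

(i) For all $K$, all costs satisfying Assumption~\ref{ass_conv}, and all initial times, every solution of \eqref{eq_dyn} from $\mc S_K$ converges to the optimal set.

(ii) The graph $\mc G_J$ is connected for every arc $J$.
\end{theorem}
\begin{proof}
Assume (ii), and let $\pi$ be the vector of limit prices. Suppose its entries are not all equal, and let $S$ be the set of agents with the largest entry. Choose $p_1<p_2$ strictly between the two largest distinct entries, with $0\notin[p_1,p_2]$. By \eqref{eq_tau}, there is an arc $J$ such that $[p_1,p_2]$ contains a threshold whenever $\theta\in J$. Let $c=g(\rho\min\{|p_1|,|p_2|\})>0$. For almost all large $t$, \eqref{eq_parts}--\eqref{eq_cross} give
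\[
\frac d{dt}\sum_{i\in S}x_i\le-c\,\mb 1_{\{\theta\in J\}}\sum_{i\in S,\,j\notin S}W_{ij}.
\]
The right side has integral $-\infty$, which contradicts boundedness. Hence every cluster point is feasible and has equal prices, so it is optimal.

Conversely, suppose that no link of some $\mc G_J$ leaves a nonempty proper set $S$. By \eqref{eq_tau}, choose $0<p_1<p_2$ such that $[p_1,p_2]$ contains a threshold only when $\theta\in J$. Take $f_i(x)=x^2/2$, and start at time $s$ with $x_i=p_2$ on $S$ and $x_i=p_1$ elsewhere. By Lemma~\ref{lem_inv}, all prices stay in $[p_1,p_2]$. Thus
\[
|\varphi_{ij}|\le g(e^{\rho/2}p_2)\,W_{ij}\mb 1_{\{\theta\in J\}},
\]
and the total flow out of $S$ tends to zero as $s\to\infty$. Convergence to the optimum requires the outflow $|S|(n-|S|)(p_2-p_1)/n$. So (i) fails for large $s$.
\end{proof}

A constant phase violates (ii) on every network. A steady drift removes the obstruction.

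\begin{cor}\label{cor_dwell}
Let the network have dwell time $\omega$, and let $\theta(t)=\gamma t$ with $\gamma\ge1/\omega$. Then Theorem~\ref{thm_iff}(i) holds if and only if the links with $\int_0^\infty W_{ij}\,dt=\infty$ form a connected graph.
\end{cor}
\begin{proof}
A dwell interval of length $\ell$ contains $\lfloor\gamma\ell\rfloor\ge\gamma\ell/2$ full cycles. So the phase spends at least the fraction $|J|/2$ of that interval in $J$. Hence every $\mc G_J$ equals the stated graph.
\end{proof}

This covers the setting of \cite{source}, where finitely many weighted topologies alternate with a dwell time and their union is connected infinitely often. The gains and $\rho$ are arbitrary.

\begin{rem}
Lemmas~\ref{lem_feas} and \ref{lem_limit} and the implication (ii)$\Rightarrow$(i) do not use separability of $F$. They therefore hold for $x_i\in\mathbb R^d$, with \eqref{eq_dyn} applied to each coordinate. One treats each pair of an agent and a resource as a node, and repeats the cut argument for each resource.
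\end{rem}

We turn to finite-time convergence. For the rest of this section the network has a resistance bound $R$, and
\[
\Lambda=2nRe^{2\rho}/\mu .
\]
We call the drift \textit{slow} on an interval if $\theta$ is nondecreasing there and has Lipschitz constant at most $\eta/\Lambda$. The key lemma says that prices outside $[-\tau,\tau]$ are driven into this interval and then stay in it as it shrinks.

\begin{lem}\label{lem_sweep}
Let Assumptions~\ref{ass_net}--\ref{ass_strong} hold. Suppose that on $[s,t]$ the network is connected, the drift is slow, and a threshold curve satisfies $\tau\ge|\psi^*|$. If
\begin{equation}\label{eq_sweep}
\int_s^tg(\rho\tau(u))\,du\ge\frac{2nR}{\mu}\bigl(M(s)-\tau(s)\bigr),
\end{equation}
then $M(t)\le\tau(t)$.
\end{lem}
\begin{proof}
Let $U=\sum_i[x_i-d_i(\tau)]^+$. This function is absolutely continuous, and $U(s)\le n[M(s)-\tau(s)]^+/\mu$. Outside a null set of times, consider an instant with $U>0$. In \eqref{eq_sol}, put $b_i^r=1$ if $z_i^r>\tau$ and $b_i^r=0$ otherwise, and let $b_i=\sum_r\lambda_rb_i^r\in[0,1]$. Then $b_i=1$ if $\psi_i>\tau$ and $b_i=0$ if $\psi_i<\tau$. So $\mb b$ can be used in Lemma~\ref{lem_plus}.

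We claim that every pair of agents satisfies
\begin{equation}\label{eq_energy}
(b_i-b_j)\varphi_{ij}\ge g(\kappa\tau)W_{ij}(b_i-b_j)^2 .
\end{equation}
If $\psi_i=\psi_j\ne\tau$, then $b_i=b_j$. If $\psi_i=\psi_j=\tau$, then $g(z_i^r-z_j^r)=g(\kappa\tau)(b_i^r-b_j^r)$ for every $r$, and \eqref{eq_energy} is an equality. If $\psi_i>\psi_j$, then $g(z_i^r-z_j^r)\ge g(\kappa\tau)(b_i^r-b_j^r)\ge0$ for every $r$, and averaging gives \eqref{eq_energy}. The remaining case is symmetric.

Since $U>0$, some agent $k$ has $x_k>d_k(\tau)\ge x_k^*$. By feasibility, some agent $l$ has $x_l<x_l^*\le d_l(\tau)$. Thus $b_k=1$ and $b_l=0$. From \eqref{eq_parts}, \eqref{eq_energy}, and \eqref{eq_R},
\begin{equation}\label{eq_flux}
\sum_ib_i\dot x_i\le-g(\rho\tau)/R .
\end{equation}
The motion of the threshold contributes at most
\[
\sum_i\Bigl|\frac d{dt}d_i(\tau)\Bigr|\le\frac{n\rho\tau\dot\theta}{\mu}\le\frac{\eta\rho\tau}{2R}\le\frac{g(\rho\tau)}{2R}.
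\]
Therefore $\dot U\le-g(\rho\tau)/(2R)$ almost everywhere on $\{U>0\}$. In particular, $U$ cannot leave zero. Now \eqref{eq_sweep} gives $U(t)=0$, that is, $x_i(t)\le d_i(\tau(t))$ for all $i$. The reflection used in Lemma~\ref{lem_inv} gives $x_i(t)\ge d_i(-\tau(t))$.
\end{proof}

\begin{theorem}\label{thm_fixed}
Let Assumptions~\ref{ass_net}--\ref{ass_strong} hold, with resistance bound $R$. Suppose that on $[T_0,T_2]$ the network is connected and the drift is slow, and that
\[
T_1:=T_0+\Lambda I/\rho\le T_2,\qquad\theta(T_2)\ge\theta(T_1)+2 .
\]
Then every solution of \eqref{eq_dyn} with $\mb x(T_0)\in\mc S_K$ satisfies $\mb x(t)=\mb x^*$ for all $t\ge T_2$.

In particular, if the network is always connected, convergence is fixed-time in the following two cases.

(i) For $\theta(t)=\gamma t$ with $0<\gamma\le\eta/\Lambda$, the settling time is at most
\begin{equation}\label{eq_T}
T=\frac{\Lambda I}{\rho}+\frac2\gamma .
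\end{equation}

(ii) For $\theta(t)=\sqrt t$, which uses no knowledge of $n$, $R$, or $\mu$, it is at most $\bigl(2+\sqrt{\Lambda^2/(4\eta^2)+\Lambda I/\rho}\,\bigr)^2$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem_M} and \ref{lem_inv}, it suffices to prove $M(T_2)\le|\psi^*|$. Suppose not. Then $M>|\psi^*|$ on all of $[T_0,T_2]$.

\textit{One step.} Fix $s\in[T_0,T_1]$. Let $\tau$ be the threshold curve with $\tau(s)<M(s)\le e^\rho\tau(s)$, and set
\[
\sigma=\frac{2nR}{\mu}\cdot\frac{M(s)-\tau(s)}{g(\rho e^{-\rho}\tau(s))}.
\]
By \eqref{eq_g} and $e^\rho-1\le\rho e^\rho$, we have $\sigma\le\Lambda/\eta$. The phase gains at least $2$ on $[s,T_2]$, at speed at most $\eta/\Lambda$. Hence $s+\sigma<T_2$ and
\begin{equation}\label{eq_phase}
\theta(s+\sigma)\le\theta(s)+1\le\theta(T_2)-1 .
\end{equation}

The next threshold curve, $e^\rho\tau$, starts at or above $M(s)>|\psi^*|$. If it reached $|\psi^*|$ at a time $t\le T_2$, Lemma~\ref{lem_sweep} would give $M(t)\le|\psi^*|$, contrary to our supposition. So $e^\rho\tau(T_2)>|\psi^*|$. By \eqref{eq_phase}, throughout $[s,s+\sigma]$ we have
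\[
\tau\ge e^{-\rho}\tau(s)\ge e^\rho\tau(T_2)>|\psi^*| .
\]
Lemma~\ref{lem_sweep} thus applies to $\tau$ on $[s,s+\sigma]$ and gives
\begin{equation}\label{eq_step}
M(s+\sigma)\le\tau(s+\sigma)\le\tau(s).
\end{equation}
Also, since $M(s)\le e^\rho\tau(s)$ and $g$ is increasing,
\begin{equation}\label{eq_len}
\sigma\le\frac{2nR}{\mu}\int_{\tau(s)}^{M(s)}\frac{dy}{g(\rho e^{-2\rho}y)} .
\end{equation}

\textit{Iteration.} Start at $s_0=T_0$. Given $s_m\le T_1$, let $\tau_m$ and $\sigma_m$ be as above, and put $s_{m+1}=s_m+\sigma_m$. By \eqref{eq_step}, the intervals $(\tau_m(s_m),M(s_m)]$ are disjoint. Summing \eqref{eq_len} gives
\[
s_{m+1}-T_0\le\frac{2nR}\mu\int_0^\infty\frac{dy}{g(\rho e^{-2\rho}y)}\le\frac{\Lambda I}\rho .
\]
So $s_{m+1}\le T_1$, and the construction never stops. By \eqref{eq_step}, the curve $\tau_{m+1}$ lies strictly below $\tau_m$. Hence $\tau_{m+1}(s_{m+1})\le e^{-\rho}\tau_m(s_m)$, and
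\[
M(T_2)\le M(s_m)\le e^\rho\tau_m(s_m)\longrightarrow0 .
\]
This contradicts $M(T_2)>|\psi^*|$.

For (i), take $T_0=0$. For (ii), take $T_0=\Lambda^2/(4\eta^2)$, after which $\dot\theta\le\eta/\Lambda$.
\end{proof}

\begin{rem}
If all positive weights are at least $w$, take $R=(n-1)/w$ and $\gamma=\eta/\Lambda$. Then
\begin{equation}\label{eq_quad}
T\le\frac{2e^{2\rho}n^2}{\mu w}\Bigl(\frac I\rho+\frac2\eta\Bigr).
\end{equation}
No dwell time and no Lipschitz bound on the gradients is needed. The factor $1/\rho$ is harmless on a fine channel. Outputs of the quantizer of level $m\rho$, with $m$ a positive integer, pass through $q$ unchanged, so the agents may always use a coarser level.
\end{rem}

Applying Theorem~\ref{thm_fixed} to each component describes the behavior on sparse networks. For any dwell time $\omega$, the hypotheses below are met by taking $\gamma=4/\omega$ and $\eta_1,\eta_2$ large enough. The proof of (ii) adapts the divisibility obstruction to finite-time gossip \cite{shi}. The proof of (iii) uses the sorted-cut argument of \cite{nedic,doan}.

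\begin{theorem}\label{thm_sparse}
Let Assumptions~\ref{ass_net}--\ref{ass_strong} hold, with resistance bound $R$. Let $\theta(t)=\gamma t$ with $0<\gamma\le\eta/\Lambda$, and let the network have dwell time $\omega\ge T$, with $T$ as in \eqref{eq_T}. Consider solutions starting at time $0$.

(i) At each $t_{k+1}$, prices agree within every component of $\mc G(t_k)$.

(ii) The optimum is reached in finite time for all differentiable $\mu$-strongly convex costs, all $K$, and all feasible initial states if and only if at least one $\mc G(t_k)$ is connected.

(iii) If each $f_i'$ is $L$-Lipschitz and the union of $\mc G(t_k),\dots,\mc G(t_{l-1})$ is connected, then
\[
\overline F(\mb x(t_l))\le\Bigl(1-\frac{2\mu}{Ln^2}\Bigr)\overline F(\mb x(t_k)).
\]
\end{theorem}
\begin{proof}
(i) On $[t_k,t_{k+1})$, the restriction of a solution to a component solves \eqref{eq_dyn} on that component. Apply Theorem~\ref{thm_fixed} to it.

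(ii) Sufficiency is Theorem~\ref{thm_fixed}. Suppose that no topology is connected. Choose $c_1,\dots,c_n\in(0,1/\mu]$ algebraically independent over $\mathbb Q$. Let $f_i(x)=x^2/(2c_i)$ and $\mb x(0)=(1,0,\dots,0)$, so that $x_1^*=c_1/\sum_jc_j$. By (i), an agent $i$ in a component $C$ of $\mc G(t_k)$ satisfies
\[
x_i(t_{k+1})=\frac{c_i}{\sum_{j\in C}c_j}\sum_{j\in C}x_j(t_k).
\]
By induction, $x_1(t_k)=P(\mb c)/\Pi(\mb c)$. Here $P$ is an integer polynomial, and $\Pi$ is a product of sums of the $c_j$ over nonempty proper subsets. If $x_1(t_k)=x_1^*$, then $P\sum_jc_j=c_1\Pi$ is a polynomial identity. At $\mb c=(1,\dots,1,1-n)$ its left side vanishes and its right side does not. So $\mb x(t_k)\ne\mb x^*$ for all $k$. By Lemma~\ref{lem_feas} no solution leaves $\mb x^*$, so $\mb x^*$ is never reached.

(iii) Consider one component $C$ during one dwell interval. Let $\psi_i$ be its initial prices, $D_C$ their spread, and $p$ their common final value. The total of $C$ is conserved, so $p$ lies between the extreme initial prices. Conservation and $L$-smoothness also show that the cost of $C$ falls by at least
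\[
\sum_{i\in C}\frac{(\psi_i-p)^2}{2L}\ge\frac{D_C^2}{4L}.
\]

Sort all prices at $t_k$. Let $\delta_1,\dots,\delta_{n-1}$ be the consecutive gaps, and $D$ their sum. A positive gap splits the agents into an upper and a lower group. Take the first dwell interval from $t_k$ on in which a component meets both groups, and assign the gap to one such component. This interval starts before $t_l$. Until it starts, each group stays on its own side of the gap. So the initial price range of the chosen component contains the gap.

Gaps assigned to the same component in the same interval do not overlap, so their squares sum to at most $D_C^2$. The total decrease in cost is therefore at least $\sum_m\delta_m^2/(4L)\ge D^2/(4Ln)$. Finally, let $\bar p$ be the midpoint of the price range at $t_k$. Strong convexity of $f_i(x)-\bar px$ and feasibility give
\[
\overline F(\mb x(t_k))\le\sum_i\frac{(\psi_i(t_k)-\bar p)^2}{2\mu}\le\frac{nD^2}{8\mu}.
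\]
The two estimates prove (iii).
\end{proof}

For nondifferentiable costs we apply $g$ at the nodes:
\begin{equation}\label{eq_node}
\begin{aligned}
\dot x_i&=-\sum_jW_{ij}(t)(y_i-y_j),\\
y_i&\in\co\,g\bigl(Q_{\theta(t)}(\partial f_i(x_i))\bigr),
\end{aligned}
\end{equation}
where $\co$ denotes the convex hull. Each agent still sends one quantized subgradient.

\begin{theorem}\label{thm_nonsmooth}
Let the costs satisfy Assumption~\ref{ass_strong} only. Let $W(t)\ge0$ be measurable, locally bounded, and weight-balanced, that is, $\sum_jW_{ij}=\sum_jW_{ji}$ for all $i$. Define $\mc G(t)$ and $R$ from $(W+W^\top)/2$. Then solutions of \eqref{eq_node} exist for all later times, stay in $\mc S_K$, and satisfy the conclusion of Lemma~\ref{lem_inv}. Theorem~\ref{thm_fixed} holds for them with $\eta$ replaced by $v_1\eta$ and $I$ by $I/v_1$, including in the definition of slow drift.
\end{theorem}
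\begin{proof}
Local existence follows as in Lemma~\ref{lem_feas}. Weight balance gives
\begin{equation}\label{eq_bal}
\sum_{i,j}W_{ij}\bigl(\Phi(y_i)-\Phi(y_j)\bigr)=0
\end{equation}
for every function $\Phi$. Taking $\Phi(y)=y$ proves feasibility. Note that all subgradients at $x_i$ exceed $p$ if $x_i>d_i(p)$, and are below $p$ if $x_i<d_i(p)$.

For Lemma~\ref{lem_inv}, fix an instant, and let $c=\max g(Q_\theta(p))$ and $\Phi(y)=[y-c]^+$. Put $b_i=1$ if $x_i>d_i(p)$ or $y_i>c$, and $b_i=0$ otherwise. Then $\mb b$ can be used in Lemma~\ref{lem_plus}, and $b_i\in\partial\Phi(y_i)$. Hence $b_i(y_i-y_j)\ge\Phi(y_i)-\Phi(y_j)$, and \eqref{eq_bal} gives $\sum_ib_i\dot x_i\le0$. Together with reflection, this proves invariance. It follows that solutions are bounded and continue for all time.

For Lemma~\ref{lem_sweep}, let $c_\pm=g(e^{\pm\rho/2}\tau)$ and $\Delta=c_+-c_-$. Since $2\sinh(v\rho/2)\ge v\rho$ for $v>0$, we have $\Delta\ge v_1\rho\,g(\tau)$. Choose $\Phi$ with
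\[
\Phi'(y)=\min\{1,[y-c_-]^+/\Delta\},
\]
and put $b_i=\Phi'(y_i)$. Then $b_i=1$ if $x_i>d_i(\tau)$ and $b_i=0$ if $x_i<d_i(\tau)$. As $\Phi$ is convex and $\Phi'$ is $(1/\Delta)$-Lipschitz,
\[
b_i(y_i-y_j)\ge\Phi(y_i)-\Phi(y_j)+\tfrac\Delta2(b_i-b_j)^2 .
\]
When $U>0$, \eqref{eq_bal} and \eqref{eq_R} therefore give $\sum_ib_i\dot x_i\le-\Delta/R$. So \eqref{eq_flux} holds with $g$ replaced by $\tilde g(y)=v_1\rho\,g(y/\rho)$. The rest of that proof, and the proof of Theorem~\ref{thm_fixed}, use only that $g$ is increasing and satisfies \eqref{eq_g}. The function $\tilde g$ has these properties with constants $v_1\eta$ and $I/v_1$.
\end{proof}

\begin{cor}\label{cor_box}
Add the constraints $\underline m_i\le x_i\le\overline m_i$ to \eqref{eq_dra}, and let $\mb x(0)\in\mc S_K$ satisfy them. Let each $f_i$ be differentiable and $\mu$-strongly convex, with $|f_i'|\le\Gamma$ on its box. Run \eqref{eq_node} with the costs
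\[
f_i(x)+\epsilon[x-\overline m_i]^++\epsilon[\underline m_i-x]^+,\qquad\epsilon\ge2\Gamma .
\]
Under the network and drift conditions of Theorem~\ref{thm_nonsmooth}, all constraints hold at all times, and the constrained optimum is reached within the time given there.
\end{cor}
\begin{proof}
The penalized cost has a subgradient in $[-\Gamma,\Gamma]$ at $x_i(0)$, one at least $\Gamma$ at $\overline m_i$, and one at most $-\Gamma$ at $\underline m_i$. Its demand curve thus satisfies
\[
\underline m_i\le d_i(-\Gamma)\le x_i(0)\le d_i(\Gamma)\le\overline m_i .
\]
Invariance keeps the solution in the boxes. The penalized optimum is reached, so it lies in the boxes and solves the constrained problem.
\end{proof}

\section{Examples and Lower Bounds}\label{sec_ex}
The examples in this section are worked out analytically.

\subsection{Comparison with Static Quantizers and Ideal Links}
Return to \eqref{eq_example} with link weight $w$, where the static quantizer produces no motion. Let $\theta(t)=\gamma t$ with $0<\gamma\le w\eta$, and let $\tau(t)=e^{\rho(1/2-\gamma t)}$. Then
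\[
x_1(t)=\max\{1,\min\{1+a,\tau(t)\}\},\qquad x_2=2-x_1,
\]
solves \eqref{eq_dyn}. Indeed, sliding along $\tau$ needs the flow $\rho\gamma\tau$, which is at most $w\,g(\kappa\tau)$. The threshold picks up the higher price and brings it to $\psi^*=1$ at time $1/(2\gamma)$.

The next result shows that, for fixed $g$ and $\rho$, the order $n^2/(\mu w)$ in \eqref{eq_quad} is tight. It also shows that ideal links would improve this worst-case settling time by at most a constant factor.

\begin{prop}\label{prop_lower}
Consider a fixed path with weights $w$, even $n$, and $f_i(x)=\mu x^2/2$.

(i) For every phase $\theta(\cdot)$, some initial state needs time at least
\[
\frac{n^2(e^{\rho/2}-1)}{8\mu w\,g(e^\rho-1)}
\]
to reach its optimum under \eqref{eq_dyn}.

(ii) If $q_\theta$ is replaced by the identity, some initial state needs time at least $n(n+1)/(12\mu w\,g(1))$.
\end{prop}
\begin{proof}
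Let $V=\sum_ii\,x_i$. By \eqref{eq_parts}, $\dot V=\sum_{i<n}\varphi_{i,i+1}$.

(i) Give the first half of the agents price $e^{\rho/2}$, and the others price $1$. To reach the optimum, $V$ must grow by $n^2(e^{\rho/2}-1)/(8\mu)$. Prices stay in $[1,e^{\rho/2}]$, which contains at most one threshold at any time. So the $z_i^r$ take at most two values, which differ by at most $e^\rho-1$. The sum $\sum_{i<n}g(z_i^r-z_{i+1}^r)$ then telescopes, and $\dot V\le w\,g(e^\rho-1)$.

(ii) Start from $\psi_i=-i$. Now $V$ must grow by $n(n^2-1)/(12\mu)$. The gaps $\delta_i=\psi_i-\psi_{i+1}$, with $\delta_0=\delta_n=0$, obey
\[
\dot\delta_i=\mu w\bigl(g(\delta_{i-1})-2g(\delta_i)+g(\delta_{i+1})\bigr),\quad 0<i<n.
\]
Their maximum is nonincreasing, so $\delta_i\le1$. Hence $\dot V\le(n-1)w\,g(1)$.
\end{proof}

\subsection{Sparse Networks and Flat Costs}
Connectivity in Theorem~\ref{thm_fixed} cannot be weakened to joint connectivity by any choice of link flows that obey \eqref{eq_down}. Take three agents with costs $x^2/2$ and $\mb x(0)=(1,0,-1)$. Let the links $\{1,2\}$ and $\{2,3\}$ alternate periodically. In each interval the linked agents keep their sum, and they can neither move apart nor cross. So $x_1\ge x_2\ge x_3$ and $x_1>x_3$ hold forever.

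Nor can strong convexity be weakened to strict convexity. Take two agents on a fixed link, with $f_i(x)=x^4/4+x$, $K=0$, and $\theta(t)=\gamma t$, $\gamma>0$. At $\mb x=(u,-u)$ the prices are $1\pm u^3$, and $|u|$ is nonincreasing. If a phase cycle starts with small $u>0$, a threshold lies between the prices for a time $O(u^3)$ during that cycle. The flow is bounded during this time and zero otherwise. Thus $u$ loses $O(u^3)$ per cycle and never reaches zero.

\section{Conclusion}\label{sec_conclusion}
Letting the thresholds drift removes the steady-state error of logarithmically quantized allocation dynamics, under the condition of Theorem~\ref{thm_iff}. For strongly convex costs on connected networks, a slow drift also gives exact fixed-time convergence. These results concern the continuous-time model with a common clock. They allow sliding, during which a transmitted value alternates arbitrarily fast between levels, so they do not bound the bit rate. Error bounds under sampling and clock mismatch remain open, as does finite-time convergence with several coupled resources.

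\end{document}
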